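\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Lr}{\mathcal L_\rho}
\newcommand{\bigO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast rates and strong convergence of mixed primal--dual dynamics
with implicit Hessian damping and Tikhonov regularization:\\
a proof from one energy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Xiao, He and Zhao recently studied a mixed-order primal--dual dynamical
system for linearly constrained convex optimization, together with an implicit
discretization. They obtained $\bigO(t^{-2})$ and $\bigO(k^{-2})$ rates,
including for the critical Tikhonov coefficients $a/t^2$ and $a/k^2$, and
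convergence to the minimum-norm solution under a condition on the trajectory.
We give a short, self-contained proof of all their convergence theorems under
the same or weaker hypotheses. Each theorem follows from one energy inequality
by a choice of two parameters, and one calculation proves that inequality in
both continuous and discrete time. The proof needs no preliminary convergence
result for the multiplier, no perturbed multipliers and no Tikhonov
approximation curve. In the critical case it also removes the trajectory
condition, for every $a>0$.
\end{abstract}

\noindent\textbf{Keywords.} Linear constraints, primal--dual dynamics, implicit
Hessian damping, Tikhonov regularization, minimum-norm solution.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{problem}
 \min_{x\in\R^n} f(x)\quad\text{subject to}\quad Ax=b,
\end{equation}
with $A\in\R^{m\times n}$, $b\in\R^m$ and a convex function $f:\R^n\to\R$.
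Until Section~\ref{sec:alg}, $f$ has a Lipschitz continuous gradient. For a
fixed $\rho>0$, let
\[
 \Lr(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}+\frac\rho2\|Ax-b\|^2 .
\]
We write $S$ for the solution set of \eqref{problem} and $\Omega$ for the set
of saddle points of $\Lr$, which is assumed nonempty.

Su et al.~\cite{SBC} modelled Nesterov's method by an inertial equation with
damping $\alpha/t$. For problem \eqref{problem}, Bo\c t and Nguyen~\cite{BN}
obtained $\bigO(t^{-2})$ rates for a system of second order in both variables,
while He et al.~\cite{HHF1,HHF2} showed that a first-order dual equation is
enough. Alecsa et al.~\cite{ALP} produced Hessian damping implicitly, by
evaluating the gradient at an extrapolated point.

A vanishing Tikhonov term $\epsilon(t)x(t)$ serves to select the minimum-norm
solution $x^*$. Attouch et al.~\cite{ACR}, Bo\c t et al.~\cite{BCL}, and Attouch
and L\'aszl\'o~\cite{AL} proved this selection for unconstrained problems under
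the \emph{ball condition}: either $\|x(t)\|\le\|x^*\|$ for all large $t$, or
$\|x(t)\|\ge\|x^*\|$ for all large $t$. For $\epsilon(t)=a/t^2$, the condition
was removed by Li and Xiao~\cite{LX} for a mixed-order primal--dual system, and
by Li et al.~\cite{LHX} for unconstrained dynamics without Hessian damping in
Hilbert spaces. Ma et al.~\cite{MLX} treated slower damping with regularization
of both variables. The systems in these three papers differ from the one
considered here.

Li, Xiao, He and Zhao~\cite{LXHZ} introduced, for $t\ge t_0>0$, the system
\begin{equation}\label{DS}
\begin{cases}
 \ddot x+\dfrac\alpha t\dot x=-\nabla_x\Lr(z,\lambda)-\epsilon x,
 \qquad z=x+\beta\dot x,\\[1.5ex]
 \dot\lambda=\dfrac t{2\alpha}\Big(2\alpha(Ax-b)+\eta A\dot x
 -3t\beta A\big(\nabla_x\Lr(z,\lambda)+\epsilon x\big)\Big).
\end{cases}
\end{equation}
Here $\alpha>3$, $\eta=3t(1+\dot\beta)-\alpha\beta$, and
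$\beta(t)=\gamma+\bar\beta/t$, where either $\gamma>0$ and $\bar\beta\in\R$, or
$\gamma=0$ and $\bar\beta>0$. Their main result has three parts
\cite[Theorems 2.1--2.3]{LXHZ}: fast rates when $\int t\epsilon<\infty$, the
same rates when $\epsilon=a/t^2$, and minimum-norm convergence. Each part has a
counterpart for an implicit algorithm.

The proof in \cite{LXHZ} begins with an energy estimate, and obtains the
feasibility rate from a family of perturbed multipliers. It then proves that
$\lambda(t)$ converges, by one argument for $\gamma>0$ and by another, using a
Hurwitz block matrix and a Lyapunov equation, for $\gamma=0$. This fact feeds a
second energy estimate for the critical case and a third, combined with the
Tikhonov curve, for strong convergence. Each stage is carried out again for the
algorithm.

Our contribution is a shorter proof, which rests on three observations.
\begin{itemize}
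\item[(i)] The multiplier needs no separate study. Hessian damping contributes
a negative multiple of $\|\nabla_x\Lr(z,\lambda)\|^2$ to the derivative of the
energy. This term is discarded in \cite{LXHZ}. Together with the Lagrangian gap,
it absorbs the multiplier error pointwise.
\item[(ii)] The three energy estimates can be replaced by one, with a decay
exponent $c$ and an eventual lower bound $\ell$ for $\|x(t)\|$ as parameters.
The three parts of the result correspond to $c=\ell=0$, to small $c>0$ with
$\ell=0$, and to $c=\alpha/3-1$ with $\ell=\|x^*\|$.
\item[(iii)] In suitable notation, the system and the algorithm satisfy exactly
the same three identities. The estimate therefore has to be proved only once.
\end{itemize}

Several ingredients come from earlier work. Our energy interpolates between the
two continuous energies of \cite{LXHZ}, which are of the type used in
\cite{ACR,BCL}. Deriving feasibility by integrating the dual equation is an idea
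of He et al.~\cite{HHF1,HHF2}. The normalization of the multiplier and the two
standard inequalities behind \eqref{mu} are also used in \cite{LX,LXHZ}. The
cluster-point argument in Theorem~\ref{thm:strong} goes back to \cite{ACR}. Its
use to avoid both the Tikhonov curve and the ball condition appears, for
unconstrained problems, in \cite{LHX}. No result of these papers is assumed
below.

Section~\ref{sec:ds} treats the dynamical system, Section~\ref{sec:alg} treats
the algorithm, and Section~\ref{sec:end} concludes.

\section{Convergence Analysis of the Dynamical System}\label{sec:ds}

Let $(x,\lambda)$ be a global solution of \eqref{DS}. As in \cite{LXHZ}, we
assume throughout this section that $\epsilon\ge0$ is $\mathcal C^1$,
nonincreasing and tends to zero, and that for some $M>1$,
\begin{equation}\label{H}
 2\dot\epsilon(t)+M|\beta(t)|\epsilon(t)^2\le0\qquad\text{for all large }t.
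\end{equation}
Set $p=\alpha/3-1>0$ and $q=2\alpha/3$, so that $q=2p+2$ and $p+q=\alpha-1$.

Fix $(x^*,\lambda^*)\in\Omega$ and let
$F=\Lr(\cdot,\lambda^*)-\Lr(x^*,\lambda^*)$ be the augmented Lagrangian gap. It
is convex, and the optimality conditions give
\begin{equation}\label{gap}
 F(y)\ge\frac\rho2\|Ay-b\|^2\quad(y\in\R^n),\qquad F^{-1}(0)=S.
\end{equation}
In particular, any point of $S$ may serve as $x^*$. Since $b=Ax^*$, adding an
element of $\ker A^\top$ to $\lambda^*$ changes neither $F$ nor the optimality
conditions. As $\dot\lambda\in\operatorname{Ran}A$, we may therefore assume that
$\mu:=\lambda-\lambda^*\in\operatorname{Ran}A$ at all times. Put
\[
 \xi=\nabla F(z),\qquad g=\nabla_x\Lr(z,\lambda)=\xi+A^\top\mu .
\]
If $L>0$ is a Lipschitz constant of $\nabla F$, then
$0\le F(z-\xi/L)\le F(z)-\|\xi\|^2/(2L)$. Also, $A^\top$ is injective on
$\operatorname{Ran}A$, so $\sigma\|\mu\|\le\|A^\top\mu\|\le\|g\|+\|\xi\|$ for a
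constant $\sigma>0$. Hence there is a constant $C_0$ with
\begin{equation}\label{mu}
 \|\mu\|^2\le C_0\big(\|g\|^2+F(z)\big).
\end{equation}

We now rewrite the system in a form that the algorithm will share. Let
\[
 D=t\frac d{dt},\quad T=t^2,\quad B=\frac\beta t,\quad
 \Gamma=\dot\beta-\frac\alpha3B,\qquad
 u=x-x^*,\quad v=Dx,\quad w=qu+v .
\]
The primal equation says that $Dv=(1-\alpha)v-T(g+\epsilon x)$. Using $z=x+Bv$,
$DB=\dot\beta-B$ and $\eta=3t(1+\Gamma)$, we obtain from \eqref{DS}
\begin{subequations}\label{id}
\begin{align}
 Dw&=-pv-T(g+\epsilon x),\label{id1}\\
 q(z-x^*)+Dz&=w+e,\qquad\text{where }e:=\Gamma v-BT(g+\epsilon x),\label{id2}\\
 qD\mu&=TA(w+e).\label{id3}
\end{align}
\end{subequations}
We have $B\sim\gamma/t$ if $\gamma>0$, and $B=\bar\beta/t^2$ otherwise. In both
cases,
\begin{equation}\label{coef}
 B>0\text{ eventually},\qquad B\to0,\qquad \Gamma=\bigO(B),\qquad
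 BT^2\to+\infty .
\end{equation}

Call a pair $(c,\ell)\in[0,p]\times[0,\|x^*\|]$ \emph{admissible} if eventually
\begin{equation}\label{adm}
 T\epsilon\ge c(\alpha-1-c)\qquad\text{and}\qquad\|x\|\ge\ell .
\end{equation}
The pair $(0,0)$ is always admissible. For an admissible pair, define
\begin{equation}\label{energy}
\begin{gathered}
 \E=T\big(F(z)+\epsilon N\big)+Q+\frac q2\|\mu\|^2,\\
 N=\frac12\big(\|x\|^2-\ell^2\big),\qquad
 Q=\frac12\|w\|^2+\frac{q(p-c)}2\|u\|^2 .
\end{gathered}
\end{equation}
Every term of $\E$ is eventually nonnegative.

\begin{lemma}\label{lem:energy}
If $(c,\ell)$ is admissible, then for all large $t$,
\begin{equation}\label{key}
 D\E+c\E\le H:=\frac q2\big(\|x^*\|^2-\ell^2\big)T\epsilon
 +\frac M4\ell^2BT^2\epsilon^2 .
\end{equation}
Consequently there are constants $C_\ell$ and $C$, the latter independent of
$\ell$, such that for all large $t$,
\begin{equation}\label{int}
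 t^c\E(t)\le C_\ell
 +C\big(\|x^*\|^2-\ell^2\big)\int_{t_0}^tr^{c+1}\epsilon(r)\,dr
 +C\ell^2\int_{t_0}^tr^{c+2}\epsilon(r)^2\,dr .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: differentiation.} We have $DT+cT=(2+c)T\le(q-\frac p2)T$, and
\eqref{H} gives $TD\epsilon\le-\frac M2BT^2\epsilon^2$. Since $F(z)\ge0$ and
$N\ge0$, the chain rule yields
\begin{equation}\label{chain}
 D\E+c\E\le I_1+I_2+\Big(q-\frac p2\Big)T\big(F(z)+\epsilon N\big)
 -\frac M2BT^2\epsilon^2N+\frac{cq}2\|\mu\|^2,
\end{equation}
where
\[
 I_1=T\ip\xi{Dz}+q\ip\mu{D\mu},\qquad
 I_2=\ip w{Dw}+q(p-c)\ip uv+T\epsilon\ip xv+cQ .
\]

\emph{Step 2: algebra.} By \eqref{id2}, \eqref{id3} and the convexity of $F$,
\[
 I_1=T\ip g{w+e}-qT\ip\xi{z-x^*}\le T\ip gw+T\ip ge-qTF(z).
\]
In $I_2$, insert \eqref{id1} and $w=qu+v$. The terms in $\ip uv$ cancel, and
\begin{align*}
 I_2&=-\Big(p-\frac c2\Big)\|v\|^2-T\ip gw
      +\frac q2\,c(\alpha-1-c)\|u\|^2-qT\epsilon\ip xu\\
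 &\le-\frac p2\|v\|^2-T\ip gw-qT\epsilon N
      +\frac q2\big(\|x^*\|^2-\ell^2\big)T\epsilon .
\end{align*}
The inequality uses $c\le p$, \eqref{adm} and
$\ip xu=\frac12\|u\|^2+N-\frac12(\|x^*\|^2-\ell^2)$. Next, Young's inequality
and $\|x\|^2=2N+\ell^2$ give
\begin{align*}
 T\ip ge&=T\Gamma\ip gv-BT^2\epsilon\ip gx-BT^2\|g\|^2\\
 &\le\frac p2\|v\|^2+\frac M4BT^2\epsilon^2(2N+\ell^2)-G\|g\|^2,
 \qquad G:=BT^2\Big(1-\frac1M-\frac{\Gamma^2}{2pB}\Big).
\end{align*}
Insert these three bounds in \eqref{chain} and drop the term
$-\frac p2T\epsilon N$. What remains is
\[
 D\E+c\E\le H+\Big[\frac{cq}2\|\mu\|^2-G\|g\|^2-\frac p2TF(z)\Big].
\]
Here $T\to+\infty$, and $G\to+\infty$ by \eqref{coef} and $M>1$. So the bracket
is eventually nonpositive: this is immediate if $c=0$, and follows from
\eqref{mu} if $c>0$. This proves \eqref{key}.

Finally, multiply \eqref{key} by $t^{c-1}$ and integrate. As $BT^2=\bigO(t^3)$,
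we obtain \eqref{int}.
\end{proof}

The choice $\ell=0$ gives the rates. The next statement contains Theorems 2.1
and 2.2 of \cite{LXHZ}.

\begin{theorem}\label{thm:rates}
{\rm(i)} As $t\to+\infty$, we have $\dot x(t)\to0$, $F(z(t))\to0$ and
$Az(t)-b\to0$.

{\rm(ii)} Suppose that $\int_{t_0}^\infty t\epsilon(t)\,dt<\infty$, or that
$\epsilon(t)=a/t^2$ with $a>0$. Then $x$ and $\lambda$ are bounded,
$\|\dot x(t)\|=\bigO(t^{-1})$, and
\[
 F(z(t))=\bigO(t^{-2}),\qquad\|Az(t)-b\|=\bigO(t^{-2}),\qquad
 |f(z(t))-f(x^*)|=\bigO(t^{-2}).
\]
\end{theorem}

\begin{proof}
(i) Take $c=\ell=0$. Since $\epsilon\to0$, \eqref{int} gives $\E=o(t^2)$. Hence
$F(z)\to0$ and $t\dot x=w-qu=o(t)$. By \eqref{gap}, $Az-b\to0$.

(ii) Take $\ell=0$. In the first case let $c=0$, and in the second choose
$c\in(0,p)$ with $c(\alpha-1)\le a$. In both cases $\E$ is bounded by
\eqref{int}. Since $c<p$, it follows that $t^2F(z)$, $u$, $w$, $\mu$ and
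$t\dot x=w-qu$ are bounded.

Let $R=T(Az-b)$ and $\psi=q\mu-R$. By \eqref{id2} and \eqref{id3},
$qD\mu=DR+2pR$, that is,
\begin{equation}\label{psi}
 D\psi=2p(q\mu-\psi),\qquad\text{so}\qquad
 t^{2p}\psi(t)=t_0^{2p}\psi(t_0)+2pq\int_{t_0}^tr^{2p-1}\mu(r)\,dr .
\end{equation}
Thus $\psi$ is bounded, and so is $R$. This is the feasibility rate. The
objective rate follows from
\begin{equation}\label{obj}
 f(z)-f(x^*)=F(z)-\ip{\lambda^*}{Az-b}-\frac\rho2\|Az-b\|^2,
\end{equation}
which completes the proof.
\end{proof}

Taking $\ell$ equal or close to $\|x^*\|$ gives strong convergence.

\begin{theorem}\label{thm:strong}
Let $x^*=\operatorname{Proj}_S0$. Suppose that, for some $c\in(0,p]$,
\begin{equation}\label{Hs}
 t^2\epsilon(t)\ge c(\alpha-1-c)\ \text{ for all large }t,\qquad
 \int_{t_0}^tr^{c+2}\epsilon(r)^2\,dr=o\big(t^{c+2}\epsilon(t)\big).
\end{equation}
Then $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$. Moreover, $x(t)\to x^*$ if the ball
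condition holds, or if $t^2\epsilon(t)$ is nondecreasing.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rates}(i), $z-x\to0$ and $F(z)\to0$. By \eqref{gap}, every
cluster point of $x$ therefore lies in $S$. Since $x^*$ is the only point of $S$
of norm at most $\|x^*\|$, for any $t_j\to+\infty$ we have
\begin{equation}\label{cluster}
 \limsup_j\|x(t_j)\|\le\|x^*\|\quad\Longrightarrow\quad x(t_j)\to x^* .
\end{equation}
Let $(c,\ell)$ be admissible. Divide \eqref{int} by $t^{c+2}\epsilon(t)$, which
tends to $+\infty$, and use \eqref{Hs}:
\begin{equation}\label{norm}
 \frac{\|x(t)\|^2-\ell^2}2\le\frac{\E(t)}{t^2\epsilon(t)}
 \le C\big(\|x^*\|^2-\ell^2\big)J(t)+o(1),\qquad
 J(t):=\frac{\int_{t_0}^tr^{c+1}\epsilon(r)\,dr}{t^{c+2}\epsilon(t)} .
\end{equation}

If $\|x(t)\|\ge\|x^*\|$ eventually, take $\ell=\|x^*\|$. Then \eqref{norm} gives
$\limsup\|x(t)\|\le\|x^*\|$, and $x(t)\to x^*$ by \eqref{cluster}. If
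$\|x(t)\|\le\|x^*\|$ eventually, \eqref{cluster} applies directly. If neither
holds, \eqref{cluster} applies along a sequence of times with
$\|x(t_j)\|<\|x^*\|$, so the lower limit is zero in every case.

Finally, let $t^2\epsilon(t)$ be nondecreasing, so that $J\le1/c$. By
\eqref{cluster}, $\liminf\|x(t)\|\ge\|x^*\|$. Hence $(c,\vartheta\|x^*\|)$ is
admissible for every $\vartheta\in(0,1)$. Taking the upper limit in \eqref{norm}
and then letting $\vartheta\uparrow1$ gives $\limsup\|x(t)\|\le\|x^*\|$, and
again $x(t)\to x^*$.
\end{proof}

\begin{remark}
For $c=p$ we have $c+2=(\alpha+3)/3$ and $c(\alpha-1-c)=2\alpha(\alpha-3)/9$.
Both conditions in \eqref{Hs} are then among the hypotheses of
\cite[Theorem 2.3]{LXHZ}, so Theorem~\ref{thm:strong} contains that theorem.
\end{remark}

\begin{remark}\label{rem:critical}
Let $\epsilon=a/t^2$ with any $a>0$. Then \eqref{H} holds, and so does
\eqref{Hs} for small $c$. Thus $x(t)\to x^*$ without the ball condition. The
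quantity $TF(z)+Q+\frac q2\|\mu\|^2$ does not depend on $\ell$ and is eventually
at most $\E$, so the last step of the proof shows that it tends to zero. Then
$R\to0$ by \eqref{psi}. Hence $\lambda(t)$ converges, and every $\bigO$ in
Theorem~\ref{thm:rates}(ii) improves to $o$. Li and Xiao~\cite{LX} obtained
these conclusions for a system with a different dual equation.
\end{remark}

\section{The Implicit Primal--Dual Algorithm and Its Convergence Analysis}
\label{sec:alg}

In this section $f:\R^n\to\R$ is only assumed convex. We call it \emph{smooth}
if it has a Lipschitz continuous gradient. Let $2\le\theta<3$, $s>0$ and
$\beta_k=\gamma/\sqrt s+\bar\beta/(ks)$. Fix an integer $K_0>\theta$ such that
$1+\beta_k>0$ for $k\ge K_0$, and write
\[
 \tau_k=k-\theta,\qquad d_k=x_k-x_{k-1},\qquad
 y_k=x_k+\frac{\tau_k}qd_k,\qquad z_k=x_k+\beta_kd_k .
\]
Algorithm~1 of \cite{LXHZ} starts from $x_{K_0-1}=x_{K_0}$ and $\lambda_{K_0}$,
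and performs the following updates for $k\ge K_0$. We have regrouped the
quadratic terms of its subproblem, which changes the objective only by a
constant.
\begin{equation}\label{alg}
\left\{
\begin{aligned}
 z_{k+1}&=\operatorname*{argmin}_z\Big\{\Lr(z,\lambda_k)
 +\frac{ks}{2q(q+\tau_{k+1})}\big\|q(Az-b)+\tau_{k+1}A(z-z_k)\big\|^2\\
 &\hspace{22mm}+\frac{\tau_k+\alpha+ks\epsilon_k}{2(1+\beta_{k+1})ks}\|z-x_k\|^2
 +\Big\langle\epsilon_kx_k-\frac{\tau_k}{ks}d_k,\,z\Big\rangle\Big\},\\
 x_{k+1}&=x_k+(z_{k+1}-x_k)/(1+\beta_{k+1}),\\
 \lambda_{k+1}&=\lambda_k+ks\Big(Ay_{k+1}-b
 +\frac{\tau_{k+1}}{\tau_k}\beta_kA(y_{k+1}-y_k)\Big)+\omega_kAd_{k+1},
\end{aligned}
\right.
\end{equation}
where $\omega_k=\frac{ks}q(q+\tau_{k+1})
\big(\beta_{k+1}-\frac{\tau_{k+1}}{\tau_k}\beta_k\big)$. We assume that
$\epsilon_k\ge0$ is nonincreasing and tends to zero, and that for some $M>1$ and
all large $k$,
\begin{equation}\label{Hd}
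 2(k+1)\tau_{k+2}(\epsilon_{k+1}-\epsilon_k)
 +Msk^2\frac{\tau_{k+1}}{\tau_k}|\beta_k|\epsilon_k^2\le0 .
\end{equation}
These are the assumptions of \cite{LXHZ}, except that $\epsilon_k\to0$ replaces
the stronger condition $\sum\epsilon_k/k<\infty$.

Substituting $q(y_{k+1}-y_k)=(q+\tau_{k+1})d_{k+1}-\tau_kd_k$ in the dual update
gives
\begin{equation}\label{dual}
 q(\lambda_{k+1}-\lambda_k)
 =ks\big(q(Az_{k+1}-b)+\tau_{k+1}A(z_{k+1}-z_k)\big).
\end{equation}
The optimality condition of the subproblem then reads
\begin{equation}\label{primal}
 (\tau_k+\alpha)d_{k+1}-\tau_kd_k=-ks(g_{k+1}+\epsilon_kx_{k+1}),\qquad
 g_{k+1}\in\partial_x\Lr(z_{k+1},\lambda_{k+1}).
\end{equation}

Fix $(x^*,\lambda^*)\in\Omega$ and define $F$ as before, so that \eqref{gap}
holds. By \eqref{dual}, we may again assume that
$\mu_k:=\lambda_k-\lambda^*\in\operatorname{Ran}A$. Then
$\xi_k:=g_k-A^\top\mu_k\in\partial F(z_k)$, and \eqref{mu} holds if $f$ is
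smooth. Set $u_k=x_k-x^*$, $v_k=\tau_kd_k$, $w_k=qu_k+v_k$ and
\[
 T_k=ks\tau_{k+1},\qquad B_k=\frac{\beta_k}{\tau_k},\qquad
 \Gamma_k=\beta_{k+1}-\beta_k+qB_{k+1}-\alpha B_k .
\]
These coefficients satisfy \eqref{coef}, because $B_k$ has exact order $k^{-1}$
or $k^{-2}$ and $\beta_{k+1}-\beta_k=\bigO(k^{-2})$. Define admissible pairs,
$\E_k$ and $H_k$ by \eqref{adm}, \eqref{energy} and \eqref{key}, with every
quantity at index $k$.

\begin{lemma}\label{lem:discrete}
Let $(c,\ell)$ be admissible, and suppose that $c=0$ or that $f$ is smooth. Then
there are constants $C_\ell$ and $C$, the latter independent of $\ell$, such
that for all large $k$,
\begin{equation}\label{sum}
 k^c\E_k\le C_\ell+C\big(\|x^*\|^2-\ell^2\big)\sum_{j=K_0}^kj^{c+1}\epsilon_j
 +C\ell^2\sum_{j=K_0}^kj^{c+2}\epsilon_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
For large $k$, put $D\phi=\tau_{k+1}(\phi_{k+1}-\phi_k)$. When indices are
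omitted, the coefficients $T,B,\Gamma,\epsilon,H$ are taken at $k$ and all other
quantities at $k+1$. Thus $v=Dx$.

The identities \eqref{id} hold exactly. Indeed, \eqref{id1} is \eqref{primal}
multiplied by $\tau_{k+1}$. Next,
\[
 q(z-x^*)+Dz-w=(q+\tau_{k+1})\beta_{k+1}d_{k+1}-\tau_{k+1}\beta_kd_k ,
\]
and eliminating $d_k$ by \eqref{primal} gives \eqref{id2}. Then \eqref{id3} is
\eqref{dual} multiplied by $\tau_{k+1}$.

We next check \eqref{chain}. The product rule becomes
\[
 D\big[T(F(z)+\epsilon N)\big]=T\big(D[F(z)]+\epsilon DN\big)
 +(DT)\big(F(z)+\epsilon N\big)+T_{k+1}(D\epsilon)N .
\]
Convexity replaces the chain rule: $D[F(z)]\le\ip\xi{Dz}$, and
$\frac12D\|\phi\|^2\le\ip\phi{D\phi}$ for $\phi=x,u,w,\mu$. Since
$\epsilon_{k+1}\le\epsilon_k$, the first term of $c\E_{k+1}$ is at most
$cT_{k+1}(F(z)+\epsilon N)$. Moreover,
\[
 DT+cT_{k+1}\le\Big(q-\frac p2\Big)T,\qquad
 T_{k+1}D\epsilon\le-\frac M2BT^2\epsilon^2 .
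\]
The first bound holds because its left side is $(2+c+o(1))T$ and $2+c\le q-p$.
The second is \eqref{Hd} multiplied by $s\tau_{k+1}/2$. This proves
\eqref{chain}.

Step 2 in the proof of Lemma~\ref{lem:energy} involves no differentiation. It
uses only \eqref{id}, \eqref{coef}, \eqref{adm}, \eqref{chain}, the inclusion
$\xi\in\partial F(z)$ and, when $c>0$, \eqref{mu}. It therefore gives
\eqref{key}, which now reads
\[
 (1+c/\tau_{k+1})\E_{k+1}\le\E_k+H_k/\tau_{k+1} .
\]
Let $P_k=\prod_{j=K_0}^k(1+c/\tau_j)$, so that $\log P_k=c\log k+\bigO(1)$. Then
$P_{k+1}\E_{k+1}\le P_k\E_k+P_kH_k/\tau_{k+1}$. Summing, and using
$T_k=\bigO(k^2)$ and $B_kT_k^2=\bigO(k^3)$, gives \eqref{sum}.
\end{proof}

\begin{theorem}\label{thm:drates}
{\rm(i)} The iterates \eqref{alg} satisfy $x_{k+1}-x_k\to0$, $F(z_k)\to0$ and
$Az_k-b\to0$.

{\rm(ii)} Suppose that $\sum k\epsilon_k<\infty$, or that $f$ is smooth and
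$\epsilon_k=a/k^2$ with $a>0$. Then $\{x_k\}$ and $\{\lambda_k\}$ are bounded,
$\|x_{k+1}-x_k\|=\bigO(k^{-1})$, and
\[
 F(z_k)=\bigO(k^{-2}),\qquad\|Az_k-b\|=\bigO(k^{-2}),\qquad
 |f(z_k)-f(x^*)|=\bigO(k^{-2}).
\]
\end{theorem}

\begin{proof}
(i) For $c=\ell=0$, \eqref{sum} gives $\E_k=o(k^2)$. Hence $F(z_k)\to0$ and
$\tau_kd_k=w_k-qu_k=o(k)$. By \eqref{gap}, $Az_k-b\to0$.

(ii) Take $\ell=0$. In the first case let $c=0$. In the second,
$T_k\epsilon_k\to as$, and we choose $c\in(0,p)$ with $c(\alpha-1)\le as$. By
\eqref{sum}, $\E_k$ is bounded, and hence so are $T_kF(z_k)$, $u_k$, $w_k$,
$\mu_k$ and $\tau_kd_k$. Let $R_k=T_k(Az_k-b)$ and $\psi_k=q\mu_k-R_k$. Since
$T_{k+1}-T_k=s(2k+2-\theta)$, \eqref{dual} becomes
\[
 \psi_{k+1}-\psi_k=\kappa_k(q\mu_{k+1}-\psi_{k+1}),\qquad
 \kappa_k=\frac{s(2pk+\theta-2)}{T_{k+1}}>0 .
\]
Thus $\psi_{k+1}$ is a convex combination of $\psi_k$ and $q\mu_{k+1}$. So
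$\psi_k$ and $R_k$ are bounded, and \eqref{obj} gives the objective rate.
\end{proof}

\begin{theorem}\label{thm:dstrong}
Let $f$ be smooth and $x^*=\operatorname{Proj}_S0$. Suppose that, for some
$c\in(0,p]$,
\[
 k(k+1-\theta)s\epsilon_k\ge c(\alpha-1-c)\ \text{ for all large }k,\qquad
 \sum_{j=K_0}^kj^{c+2}\epsilon_j^2=o\big(k^{c+2}\epsilon_k\big).
\]
Then $\liminf_{k\to+\infty}\|x_k-x^*\|=0$. Moreover, $x_k\to x^*$ if $\{x_k\}$
satisfies the ball condition, or if $k^2\epsilon_k$ is nondecreasing.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:drates}(i), $z_k-x_k\to0$ and $F(z_k)\to0$, so
\eqref{cluster} holds for subsequences of $\{x_k\}$. Let $(c,\ell)$ be
admissible. Dividing \eqref{sum} by
$k^cT_k\epsilon_k\sim sk^{c+2}\epsilon_k\to+\infty$ gives
\[
 \|x_k\|^2-\ell^2\le C'\big(\|x^*\|^2-\ell^2\big)J_k+o(1),\qquad
 J_k:=\frac{\sum_{j=K_0}^kj^{c+1}\epsilon_j}{k^{c+2}\epsilon_k},
\]
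with $C'$ independent of $\ell$. If $\|x_k\|\ge\|x^*\|$ eventually, take
$\ell=\|x^*\|$. If $k^2\epsilon_k$ is nondecreasing, then $J_k$ is bounded; take
$\ell=\vartheta\|x^*\|$, which \eqref{cluster} allows, and let
$\vartheta\uparrow1$. In both cases $\limsup\|x_k\|\le\|x^*\|$. The same is
trivially true if $\|x_k\|\le\|x^*\|$ eventually. In these three cases
\eqref{cluster} gives $x_k\to x^*$. In any other case, \eqref{cluster} applies
to a subsequence with $\|x_{k_j}\|<\|x^*\|$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:drates} contains both rate theorems of
\cite[Section 3]{LXHZ}, including the nonsmooth case. Theorem~\ref{thm:dstrong}
with $c=p$ contains the strong convergence theorem of that section. The lower
bound on $k(k+1-\theta)s\epsilon_k$ required there is
$(\alpha-3)(5\alpha-3)/9+\delta$ with $\delta>0$, which exceeds our bound
$2\alpha(\alpha-3)/9$. For $\epsilon_k=a/k^2$, the left side of \eqref{Hd} is
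$-4a/k+\bigO(k^{-2})$, and Theorem~\ref{thm:dstrong} applies with small $c$. So
for smooth $f$ and every $a>0$, the whole sequence converges to $x^*$.
\end{remark}

\section{Conclusion}\label{sec:end}

All six convergence theorems of \cite{LXHZ} follow from inequality \eqref{key}.
The rates correspond to $\ell=0$, and minimum-norm selection to $\ell=\|x^*\|$.
The limit $\ell\uparrow\|x^*\|$ removes the ball condition from the strong
convergence theorems when $t^2\epsilon(t)$ or $k^2\epsilon_k$ is nondecreasing,
and in particular in the critical case. For other coefficients we keep that
condition, as \cite{LXHZ} does. The system and the algorithm are unchanged, so
we refer to \cite{LXHZ} for numerical experiments.

\end{document}
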